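\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\title{A Short Proof of a Corrected Loss Bound for Over-the-Air Federated Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this letter, we revisit the convergence theorem of Ma \emph{et al.} for over-the-air federated multi-task learning (OA-FMTL). The theorem is false as printed, as two quadratic examples show. We give a short, self-contained proof of a corrected bound for every sparsification level and device schedule. The strong convexity parameter is taken to be at most one third of the smoothness constant, which excludes no loss function. With this choice, our bound is the printed one, with identical constants, whenever the printed convergence factors are at most one. The proof rests on one coordinatewise estimate of the model updating error and an induction over the rounds.
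\end{abstract}

\section{Introduction}
Federated learning over a wireless network is limited by the cost of uploading gradients to an edge server (ES). To lower this cost, the authors in \cite{amiri} combined over-the-air computation with gradient sparsification and error accumulation. In \cite{liu}, the effect of device selection on the training loss was bounded through the inexact gradient analysis of \cite{fs}. The authors in \cite{ma} brought these ingredients together in the over-the-air federated multi-task learning (OA-FMTL) framework. Their main theorem \cite[Theorem 1]{ma} bounds the total loss after each round. Its proof splits the updating error into three terms, and refers to \cite{amiri} and \cite{fs} for the sparsification and selection terms. The extended version \cite{ma2} uses a similar split.

The difficulty in such an analysis is that the accumulated error contains earlier gradients. It is usually bounded by a geometric series \cite{amiri,stich,karimireddy}, or carried along in a Lyapunov function; see \cite{thomsen} for tight results with smooth, strongly convex local losses. For a different scheme, based on compressed momentum, the author in \cite{moayedikia} instead exploited the fact that the discarded part has the smallest possible norm. Our induction follows the Lyapunov idea, and our estimate (\ref{eq:oneround}) applies the same minimality to the coordinates that have just been cleared. We know of no earlier correction or simplification of \cite[Theorem 1]{ma}.

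We do not prove that theorem in its printed generality, because it is false. We prove it with two changes, and show by example that neither change can simply be dropped. Two observations keep the proof short. First, the sparsification and selection errors can be bounded together by inspecting each coordinate. Second, when at least half of the coordinates are kept, the accumulated error is controlled by the last gradient alone, so no series has to be summed. Under the gradient growth condition of \cite{fs}, this is the only case in which the printed bound contracts. No outside lemma is used.

\section{System Model}
\subsection{Federated Multi-Task Learning}
We adopt the model of \cite{ma}, with $N$ tasks and $M$ devices. Device $m$ holds $K_{nm}$ samples of task $n$. Let $\mathcal{L}_{nm}$ be the average of the sample-wise loss $l_n$ over these samples, or zero if there are none. With $p_{nm}=K_{nm}/\sum_{m'}K_{nm'}$ and $\bm{\theta}_n\in\mathbb{R}^{d_n}$, the task losses and the total loss are
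\[
\mathcal{L}_n=\sum_{m=1}^M p_{nm}\mathcal{L}_{nm},\qquad
\mathcal{L}(\bm{\theta})=\sum_{n=1}^N\mathcal{L}_n(\bm{\theta}_n).
\]
The minimizer of $\mathcal{L}$ is denoted by $\bm{\theta}^{(\star)}$.

\subsection{Over-the-Air Model Aggregation}
At round $t$, every device computes $\bm{g}_{nm}^{(t)}=\nabla\mathcal{L}_{nm}(\bm{\theta}_n^{(t)})$ and
\begin{align*}
\bm{g}_{nm}^{\mathrm{sp}(t)}&=\operatorname{sp}\big(\bm{g}_{nm}^{(t)}+\bm{\Delta}_{nm}^{(t)},k_n\big),\\
\bm{\Delta}_{nm}^{(t+1)}&=\bm{g}_{nm}^{(t)}+\bm{\Delta}_{nm}^{(t)}-\bm{g}_{nm}^{\mathrm{sp}(t)},\qquad \bm{\Delta}_{nm}^{(1)}=\bm{0}.
\end{align*}
Here $\operatorname{sp}(\cdot,k_n)$ keeps $k_n\ge1$ entries of largest magnitude and drops the others, with ties broken arbitrarily. The devices in a set $\mathcal{M}^{(t)}$ transmit, and $q_n^{(t)}=\sum_{m\notin\mathcal{M}^{(t)}}p_{nm}<1$ is the fraction of the data left out. The ES obtains an estimate $\hat{\bm{g}}_n^{(t)}$ with
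\begin{equation}\label{eq:recovery}
\Big\|\hat{\bm{g}}_n^{(t)}-\sum_{m\in\mathcal{M}^{(t)}}\frac{p_{nm}}{1-q_n^{(t)}}\,\bm{g}_{nm}^{\mathrm{sp}(t)}\Big\|^2\le d_nv_n^{\star(t)},
\end{equation}
and sets $\bm{\theta}_n^{(t+1)}=\bm{\theta}_n^{(t)}-\eta\hat{\bm{g}}_n^{(t)}$.

The channel and the decoder enter only through $\mathcal{M}^{(t)}$ and (\ref{eq:recovery}). In \cite{ma}, (\ref{eq:recovery}) is taken with equality, $v_n^{\star(t)}$ being the state evolution fixed point of the decoder. We likewise treat it as part of the model. It holds by definition if $v_n^{\star(t)}$ is the realized mean squared error.

\section{Convergence Analysis of OA-FMTL}
\subsection{Analysis of the Model Updating Error}
The assumptions are those of \cite{ma}, imposed on every task $n$. As in \cite[Lemma 1]{ma}, the learning rate is $\eta=1/L_n$.

\begin{assumption}\label{as:1}
$\mathcal{L}_n$ is $\Omega_n$-strongly convex, with $\Omega_n>0$.
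\end{assumption}
\begin{assumption}\label{as:2}
$\nabla\mathcal{L}_n$ is $L_n$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:3}
$\mathcal{L}_n$ is of class $C^2$.
\end{assumption}
\begin{assumption}\label{as:4}
There are $\beta_{n,1}\ge0$ and $\beta_{n,2}>0$ such that every sample satisfies
$\|\nabla l_n(\bm{\theta}_n;\cdot)\|^2\le\beta_{n,1}+\beta_{n,2}\|\nabla\mathcal{L}_n(\bm{\theta}_n)\|^2$.
\end{assumption}

We never use Assumption \ref{as:3}, and we need Assumption \ref{as:4} only at the iterates. Fix a task, write $f=\mathcal{L}_n$, and drop the index $n$. Put $\kappa=\Omega/L$, $r=\sqrt{(d-k)/d}$, $q_t=q^{(t)}$, and
\begin{align*}
h_t&=2L\big(f(\bm{\theta}^{(t)})-\min f\big), & x_t&=\|\nabla f(\bm{\theta}^{(t)})\|^2,\\
\bm{e}_t&=\nabla f(\bm{\theta}^{(t)})-\hat{\bm{g}}^{(t)}, & G_t&=\beta_1+\beta_2x_t,\\
D_t&=\max\nolimits_m\|\bm{\Delta}_m^{(t)}\|^2, & \varepsilon_t&=dv^{\star(t)}.
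\end{align*}
Averaging over samples gives $\|\bm{g}_m^{(t)}\|^2\le G_t$ and $x_t\le G_t$. The first lemma is standard \cite{fs}.

\begin{lemma}\label{lem:descent}
$h_{t+1}\le h_t-x_t+\|\bm{e}_t\|^2$ and $\kappa h_t\le x_t\le h_t$.
\end{lemma}
\begin{IEEEproof}
By Assumptions \ref{as:1} and \ref{as:2}, the quantity $f(\bm{\theta}^{(t)}+\bm{y})-f(\bm{\theta}^{(t)})-\bm{y}^T\nabla f(\bm{\theta}^{(t)})$ lies between $\Omega\|\bm{y}\|^2/2$ and $L\|\bm{y}\|^2/2$. Taking $\bm{y}=-\hat{\bm{g}}^{(t)}/L$ gives the first claim. Minimizing both resulting bounds on $f(\bm{\theta}^{(t)}+\bm{y})$ over $\bm{y}$ gives the second.
\end{IEEEproof}

\begin{lemma}\label{lem:error}
With $E_t=\min\{D_{t+1},G_t\}$, we have
\begin{align}
\|\bm{e}_t\|&\le\sqrt{D_t}+\sqrt{2E_t+4q_t^2G_t}+\sqrt{\varepsilon_t},\label{eq:error}\\
\sqrt{D_{t+1}}&\le r\big(\sqrt{D_t}+\sqrt{G_t}\big),\label{eq:contract}\\
D_{t+1}&\le\tfrac{d-k}{k}\,G_t\qquad\text{if }k\ge d/2.\label{eq:oneround}
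\end{align}
\end{lemma}
\begin{IEEEproof}
Omit the index $t$, write $\bm{\Delta}_m^+=\bm{\Delta}_m^{(t+1)}$, and let $\bm{u}_m=(1-q)\bm{g}_m-\bm{g}_m^{\mathrm{sp}}$. By (\ref{eq:recovery}), $\bm{e}$ is within $\sqrt{\varepsilon}$ of
\begin{equation}\label{eq:split}
\sum_{m\in\mathcal{M}}\frac{p_m}{1-q}\,\bm{u}_m+\sum_{m\notin\mathcal{M}}p_m\bm{g}_m .
\end{equation}
The $i$-th entry of $\bm{u}_m$ is
\[
\begin{cases}
-\Delta_{m,i}-qg_{m,i}, & i\text{ kept},\\
(1-q)g_{m,i}=(1-q)(\Delta^+_{m,i}-\Delta_{m,i}), & i\text{ dropped}.
\end{cases}
\]
Thus $|u_{m,i}|\le|\Delta_{m,i}|+|y_i|$, where $\bm{y}$ equals $q\bm{g}_m$ on the kept coordinates and either $\bm{g}_m$ or $\bm{\Delta}_m^+$, as we choose, on the dropped ones. Hence $\|\bm{u}_m\|\le\sqrt{D}+\sqrt{E+q^2G}$. The first sum in (\ref{eq:split}) is a convex combination, and the second has norm at most $\sqrt{q^2G}$. Now (\ref{eq:error}) follows from $\sqrt{X}+\sqrt{Y}\le\sqrt{2X+2Y}$.

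The vector $\bm{\Delta}_m^+$ consists of the $d-k$ entries of $\bm{g}_m+\bm{\Delta}_m$ of smallest magnitude. Their mean square is at most the mean square over any set of at least $d-k$ coordinates. Taking all $d$ coordinates gives (\ref{eq:contract}). Taking $k$ coordinates on which $\bm{\Delta}_m$ vanishes, such as those kept in the previous round, gives (\ref{eq:oneround}).
\end{IEEEproof}

\subsection{Upper Bound on the Training Loss}
Restoring the task index, the quantities defined in \cite{ma} are
\begin{align*}
\Psi_n^{(t)}&=\frac32\bigg(\Big(\frac{2r_n-r_n^t-r_n^{t+1}}{1-r_n}\Big)^2+\big(2q_n^{(t)}\big)^2\bigg),\\
\Upsilon_n^{(t)}&=1-\frac{\Omega_n}{L_n}\big(1-2\beta_{n,2}\Psi_n^{(t)}\big),\\
C_n^{(t)}&=\frac{\beta_{n,1}}{L_n}\Psi_n^{(t)}+\frac{3d_nv_n^{\star(t)}}{2L_n}.
\end{align*}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:1}, \ref{as:2} and \ref{as:4} hold with $\Omega_n\le L_n/3$, and put $\bar\Upsilon_n^{(t)}=\max\{\Upsilon_n^{(t)},\,2\beta_{n,2}\Psi_n^{(t)}\}$. Then, for all $t\ge1$,
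\begin{align}
\mathcal{L}(\bm{\theta}^{(t+1)})&-\mathcal{L}(\bm{\theta}^{(\star)})\le
\sum_{n=1}^N\sum_{s=1}^tC_n^{(s)}\prod_{j=s+1}^{t}\bar\Upsilon_n^{(j)}\nonumber\\
&+\big(\mathcal{L}(\bm{\theta}^{(1)})-\mathcal{L}(\bm{\theta}^{(\star)})\big)\prod_{s=1}^t\max_n\bar\Upsilon_n^{(s)},\label{eq:main}
\end{align}
where an empty product is $1$. Moreover, $\bar\Upsilon_n^{(t)}=\Upsilon_n^{(t)}$ whenever $\Upsilon_n^{(t)}\le1$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:proof}.
\end{IEEEproof}

The statement printed in \cite{ma} is (\ref{eq:main}) with $\Upsilon$ in place of $\bar\Upsilon$ and with no restriction on $\Omega_n$. Convergence is deduced there under the condition $\Upsilon_n^{(t)}<1$, and in that regime the two formulas coincide. Assumption \ref{as:1} remains true when $\Omega_n$ is decreased, so Theorem \ref{thm:main} always applies with $\min\{\Omega_n,L_n/3\}$ as the parameter. This changes the rate only for condition numbers below $3$. We do not claim that the constant $3$ is optimal.

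Suppose that Assumption \ref{as:4} holds on all of $\mathbb{R}^{d_n}$, as in \cite{fs}. Then $\beta_{n,2}\ge1$, because $\nabla\mathcal{L}_n$ is an unbounded average of sample gradients. Hence $\Upsilon_n^{(1)}\le1$ forces $3r_n^2\le1$, and the contracting regime lies entirely in the case $k\ge d/2$ of the proof.

\section{Counterexamples}
In this section, we show that the bound fails if either change is omitted. Both examples have one task, one device that always transmits, and one sample, with $L=\eta=1$, $\beta_1=0$ and $\beta_2=1$. Recovery is exact, so $v^{\star(t)}=0$. Assumptions \ref{as:1}--\ref{as:4} hold everywhere, and $\min f=0$. By symmetry, the losses do not depend on how ties are broken.

\subsection{A Restriction on $\Omega_n$ Is Needed}
Let $f(\bm{\theta})=\|\bm{\theta}\|^2/2$, $\Omega=1$, $d=100$, $k=99$, and $\bm{\theta}^{(1)}=(1,\dots,1)$. The first round drops one coordinate, so $\bm{\theta}^{(2)}=\bm{\Delta}^{(2)}$ is a standard basis vector. The second round transmits $2\bm{\theta}^{(2)}$, so $\bm{\theta}^{(3)}=-\bm{\theta}^{(2)}$ and $f(\bm{\theta}^{(3)})=0.5$. Since $r=0.1$, the printed bound is
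\[
f(\bm{\theta}^{(1)})\Upsilon^{(1)}\Upsilon^{(2)}=50\times0.03\times0.1323<0.2.
\]
Here $\bar\Upsilon^{(t)}=\Upsilon^{(t)}<1$ for all $t$. The step that fails in \cite{ma} is the sparsification estimate, which bounds earlier gradients by means of Assumption \ref{as:4} at the current iterate.

\subsection{Factors Above One Must Be Changed}
Let $f(\bm{\theta})=(\theta_1^2+\theta_2^2+\theta_3^2+\Omega\theta_4^2)/2$, $\Omega=10^{-3}$, $d=4$ and $k=1$. The first rounds are
\[
\begin{array}{c|ccc}
t&\bm{\theta}^{(t)}&\bm{\Delta}^{(t)}&\bm{g}^{\mathrm{sp}(t)}\\\hline
1&(1,1,1,0)&(0,0,0,0)&(1,0,0,0)\\
2&(0,1,1,0)&(0,1,1,0)&(0,2,0,0)\\
3&(0,-1,1,0)&(0,0,2,0)&(0,0,3,0)
\end{array}
\]
Thus $\bm{\theta}^{(4)}=(0,-1,-2,0)$ and $f(\bm{\theta}^{(4)})=2.5$. Since $2\Psi^{(t)}\le3(2t-1)^2$, the printed bound is at most
\[
1.5\times1.003\times1.027\times1.075<1.7.
\]
In this regime, the argument in \cite{ma} multiplies the inequality $x_t\ge\kappa h_t$ by the negative number $1-2\beta_2\Psi^{(t)}$.

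\section{Conclusion}
We showed that the OA-FMTL loss bound of \cite{ma} needs two corrections, and gave an elementary proof of the corrected bound. For condition numbers of at least $3$, the convergence guarantee drawn in \cite{ma} holds with its original constants.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
Fix a task. Put $\rho=1-\kappa\ge2/3$, $R_t=r+\dots+r^t$ with $R_0=0$, and $a_t=R_t+R_{t-1}$. Writing $(\cdot)_+$ for the positive part, let
\[
\psi_t=2\Psi^{(t)}=3a_t^2+12q_t^2,\qquad \xi_t=(\beta_2\psi_t-1)_+ .
\]
Since $\beta_2\psi_t-\Upsilon^{(t)}=\rho(\beta_2\psi_t-1)$, we have $\bar\Upsilon^{(t)}=\Upsilon^{(t)}+\rho\xi_t$. Also, $\xi_t=0$ exactly when $\Upsilon^{(t)}\le1$. This proves the last claim.

Define $H_1=h_1$ and $H_{t+1}=\bar\Upsilon^{(t)}H_t+2LC^{(t)}$. With $\Gamma_t=\beta_1+\beta_2\kappa H_t$, this reads
\begin{equation}\label{eq:H}
H_{t+1}=(1+\xi_t)\rho H_t+\psi_t\Gamma_t+3\varepsilon_t .
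\end{equation}
In particular, $H_{t+1}\ge\rho H_t$ and $\Gamma_{t+1}\ge\rho\Gamma_t$. It suffices to prove $h_t\le H_t$ for all $t$. Indeed, unrolling the recursion, dividing by $2L$ and summing over the tasks then gives (\ref{eq:main}).

Let $z_t=(x_t-\kappa H_t)_+$, so that $G_t\le\Gamma_t+\beta_2z_t$. Whenever $h_t\le H_t$, Lemma \ref{lem:descent} gives $z_t\le x_t-\kappa h_t$, and therefore
\begin{equation}\label{eq:step}
z_t\le\rho H_t,\qquad h_{t+1}\le\rho h_t-z_t+\|\bm{e}_t\|^2 .
\end{equation}

In the first round, $D_1=0$ and $D_2\le r^2G_1$. Applying $(X+Y)^2\le\frac32X^2+3Y^2$ to (\ref{eq:error}) gives $\|\bm{e}_1\|^2\le bG_1+3\varepsilon_1$, where $b=3r^2+6q_1^2\le\psi_1$. By (\ref{eq:H}) and (\ref{eq:step}),
\begin{equation}\label{eq:base}
H_2-h_2\ge(1+\xi_1-\beta_2b)z_1\ge0 .
\end{equation}
In later rounds we use (\ref{eq:error}) in the form
\begin{equation}\label{eq:square}
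\|\bm{e}_t\|^2\le3D_t+6E_t+12q_t^2G_t+3\varepsilon_t .
\end{equation}

\subsection{The Case $k\ge d/2$}
Put $\omega=(d-k)/k$, $w=9\omega/2$ and $A=3r^2+9\omega$. Since $\omega=r^2(1+\omega)\le2r^2$ and $5r\le4$,
\[
6\omega+w\le A\le3(4r^2+6r^4)\le3(2r+r^2)^2=3a_2^2 .
\]
Also $3\omega\le\rho w$, and $a_t$ is nondecreasing. So (\ref{eq:oneround}) and (\ref{eq:square}) give
\begin{equation}\label{eq:two}
\|\bm{e}_t\|^2\le\rho wG_{t-1}+(\psi_t-w)G_t+3\varepsilon_t,\qquad t\ge2,
\end{equation}
with $\psi_t\ge A\ge w$. Let $\nu=\min\{w\beta_2,(\beta_2A-1)_+\}$, so that $\nu\le\xi_t$ for $t\ge2$. (In the contracting regime, $\nu$ and all $\xi_t$ are zero.) We prove by induction that
\begin{equation}\label{eq:inv}
H_{t+1}-h_{t+1}\ge(w\beta_2-\nu)z_t\ge0 .
\end{equation}

For $t=1$, this follows from (\ref{eq:base}). It is immediate if $\nu=w\beta_2$, and otherwise we use
\[
\beta_2(b+w)=\tfrac12\beta_2(\psi_1+A)\le1+\xi_1+\nu .
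\]
For $t\ge2$, the induction hypothesis and $z_{t-1}\le\rho H_{t-1}\le H_t$ yield
\begin{align*}
\rho(h_t+wG_{t-1})&\le\rho(H_t+w\Gamma_{t-1}+\nu z_{t-1})\\
&\le(1+\nu)\rho H_t+w\Gamma_t .
\end{align*}
Inserting (\ref{eq:two}) and this bound into (\ref{eq:step}), and subtracting from (\ref{eq:H}), we obtain
\begin{align*}
H_{t+1}-h_{t+1}&\ge(\xi_t-\nu)\rho H_t+(1-\beta_2\psi_t+w\beta_2)z_t\\
&\ge(w\beta_2-\nu)z_t ,
\end{align*}
because $\rho H_t\ge z_t$ and $1+\xi_t\ge\beta_2\psi_t$. This proves (\ref{eq:inv}).

\subsection{The Case $k<d/2$}
Here $\psi_t$ is large enough for the usual geometric bound to suffice. Let $t\ge2$, and suppose that $h_s\le H_s$ for all $s\le t$; for $t=2$ this holds by (\ref{eq:base}). Put $R=R_{t-1}$ and $c=6+12q_t^2$. Iterating (\ref{eq:contract}) and using $E_t\le G_t$ in (\ref{eq:square}) gives
\begin{equation}\label{eq:crude}
\|\bm{e}_t\|^2\le cG_t+3R^2\max_{s<t}G_s+3\varepsilon_t .
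\end{equation}
Since $a_t\ge2R$ and $r^2>1/2$, we have $a_t^2-2R^2\ge a_tR_t\ge a_2R_2>2$. Hence $c+6R^2\le\psi_t$.

If $\beta_2\le1/2$, then $x_s\le G_s$ implies $G_s\le2\beta_1\le2G_t$. So $\|\bm{e}_t\|^2\le\psi_tG_t+3\varepsilon_t$, and (\ref{eq:H}) and (\ref{eq:step}) give
\[
H_{t+1}-h_{t+1}\ge(1+\xi_t-\beta_2\psi_t)z_t\ge0 .
\]

If $\beta_2>1/2$, then $\bar\Upsilon^{(s)}=\beta_2\psi_s>1$ for $s\ge2$. Together with $H_2\ge\rho H_1$, this gives $x_s\le H_s\le2H_t$ for $s<t$. By Lemma \ref{lem:descent} and (\ref{eq:crude}),
\[
h_{t+1}\le H_t-x_t+cG_t+6R^2(\beta_1+\beta_2H_t)+3\varepsilon_t .
\]
The right side increases with $x_t$, as $c\beta_2>1$. Since $x_t\le H_t$, it is at most $\psi_t(\beta_1+\beta_2H_t)+3\varepsilon_t=H_{t+1}$. This completes the induction and the proof.\hfill$\blacksquare$

\begin{thebibliography}{9}
\bibitem{amiri} M. Mohammadi Amiri and D. G\"und\"uz, ``Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air,'' arXiv:1901.00844, 2019.
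\bibitem{liu} H. Liu, X. Yuan, and Y.-J. A. Zhang, ``Reconfigurable intelligent surface enabled federated learning: A unified communication-learning design approach,'' arXiv:2011.10282, 2020.
\bibitem{fs} M. P. Friedlander and M. Schmidt, ``Hybrid deterministic-stochastic methods for data fitting,'' \emph{SIAM J. Sci. Comput.}, vol. 34, no. 3, pp. A1380--A1405, 2012.
\bibitem{ma} H. Ma, X. Yuan, D. Fan, Z. Ding, X. Wang, and J. Fang, ``Over-the-air federated multi-task learning,'' arXiv:2106.14229, 2021.
\bibitem{ma2} H. Ma, X. Yuan, Z. Ding, D. Fan, and J. Fang, ``Over-the-air federated multi-task learning via model sparsification and turbo compressed sensing,'' arXiv:2205.03810, 2022.
\bibitem{stich} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, ``Sparsified SGD with memory,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' arXiv:1901.09847, 2019.
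\bibitem{thomsen} D. Berg Thomsen, A. Taylor, and A. Dieuleveut, ``A tight theory of error feedback algorithms in distributed optimization,'' arXiv:2605.31594, 2026.
\bibitem{moayedikia} A. Moayedikia, ``Dimension-free buffer bounds for compressed-momentum error feedback,'' arXiv:2611.25463, 2026.
\end{thebibliography}
\end{document}
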